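# Four Extra Measurements per Tube: The Landscape Threshold of Tube-Wise Tensor Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

In tube-wise sensing, each tube of an $n\times n\times n_3$ tensor of low tubal rank is measured by its own $m\times n_3$ Gaussian matrix. For large $n$, gradient descent from a spectral start is known to recover an incoherent tensor for every $m\ge1$. We ask how large $m$ must be for the Burer–Monteiro loss itself to have no spurious local minima. For $m\ge2$, the answer is exactly $n_3+4$. With high probability, spurious local minima exist when $2\le m\le n_3+2$, and every second-order critical point recovers the tensor when $m\ge n_3+4$. At $m=n_3+3$, both outcomes have probability bounded away from zero. Spurious minima therefore persist through the compressive regime, and even after the sensing map becomes injective. They arise from a few tubes whose sensors are nearly blind to one signal, and they can erase any prescribed band of $m-1$ frequencies while reproducing all the others.

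## 1 Introduction

Tensor compressed sensing (TCS) reconstructs a low-rank tensor from few linear measurements. A standard method writes the unknown as a product of two thin factors and minimizes a least-squares loss. Two kinds of theorem support this method. A trajectory theorem follows one algorithm from a good starting point. A landscape theorem shows that the loss has no bad local minima at all. For dense Gaussian measurements, both kinds hold with far fewer measurements than tensor entries.

Wu and Sun [1] introduced a local model, intended for tensors that are stored or acquired in pieces.

**Definition 1** (Tube-wise sensing [1]). *A tensor $X^\star\in\mathbb R^{n\times n\times n_3}$ with tubes $X^\star_{ij}\in\mathbb R^{n_3}$ is observed through $y_{ij}=Z_{ij}X^\star_{ij}$. The entries of all the matrices $Z_{ij}\in\mathbb R^{m\times n_3}$ are independent $\mathcal N(0,1)$ variables.*

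For factors $A,B\in\mathbb R^{n\times r\times n_3}$, their loss is

$$\mathcal L(A,B)=\sum_{i,j}\big\|Z_{ij}(A*B^\top)_{ij}-y_{ij}\big\|^2+\frac m8\big\|A^\top*A-B^\top*B\big\|_F^2 .\tag{1}$$

They prove a trajectory theorem whose requirement on $m$ decreases with $n$ until it reaches $m\ge1$. It is natural to expect that a large spatial dimension also removes the bad local minima of (1). We show that it does not, and we find the number of measurements that does. Our results allow the rank, tube length, incoherence and condition number to grow like a small power of $n$.

- **Exact threshold.** For $m\ge2$, the landscape is benign with high probability if and only if $m\ge n_3+4$. The offset $4$ does not depend on any of these parameters. For bounded parameters, both outcomes occur with constant probability at $m=n_3+3$.
- **Shape of the spurious minima.** Below the threshold we construct polynomially many minima. Each has $r$ very large tubes. Elsewhere it is close to the ground truth with a prescribed band of frequencies deleted.
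- **Technical analysis.** One condition governs both directions: whether some sensor $Z_{ij}/\sqrt m$, restricted to a band of frequencies, has a singular value below about $n^{-1/2}$. We build a trapping region from such sensors. For $m\ge n_3+3$, we show that without them the first-order conditions force enough incoherence to exclude spurious minima.

Table 1: Guarantees for factorized low-tubal-rank recovery.

| Work | Measurements | Incoherence penalty | Conclusion |
|---|---|---|---|
| [2] | Global, restricted isometry | No | Benign landscape |
| [3] | Randomly sampled whole tubes | Yes | Benign landscape |
| [1] | Tube-wise | No | Convergence from a spectral start |
| This paper | Tube-wise, $m\ge2$ | No | Benign w.h.p. iff $m\ge n_3+4$ |

**Related works.**

- **Benign landscapes.** Restricted isometry excludes spurious minima in matrix sensing [4, 5]. Agyei-Kodie et al. [2] recently extended this to low tubal rank. Their hypothesis fails here: for $m<n_3$, a tensor supported on one tube can lie in the kernel of the sensing map. The landscape theorems for completion in [3, 5, 6, 7] add a penalty on large rows of the factors. We use the curvature identity of Ge, Jin and Zheng [5]. As in Chen and Li [7], we control sampling error through fourth powers of row norms.
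- **Spurious minima.** For $n_3=1$, (1) is a weighted low-rank approximation problem. Such problems can have local minima [8] and are NP-hard in general [9]. They are benign when all weights lie within a small constant factor of each other [10]. Yalçın et al. [11] designed completion instances with exponentially many spurious minima, and Dai et al. [12] described barriers to subspace descent. We treat a random design and an arbitrary incoherent ground truth, and we locate the transition.
- **Implicit regularization.** Sun and Luo [13] asked whether control of row norms is needed for the local geometry of completion when samples are plentiful. Leave-one-out analyses [1, 14] show that gradient descent maintains this control by itself. Our theorem shows that, for tube-wise sensing, a global landscape argument cannot replace such an analysis.

## 2 Preliminaries

**Notations.** We index tubes by $b=(i,j)$. The horizontal slice $X_{i:}$ is called a row and the lateral slice $X_{:j}$ a column. The symbol $\|\cdot\|$ is the Euclidean norm of a tube or the operator norm of a matrix. We write $G^+$ for a pseudoinverse and $G^{\mathsf H}$ for a conjugate transpose.

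**Basics of t-SVD algebra.** Let $\bar X^{(k)}$, $k\in\mathbb Z_{n_3}$, be the frontal slices after the unnormalized DFT along tubes. We call them Fourier slices. The t-product $*$ and the transpose $^\top$ act on each Fourier slice as the matrix product and conjugate transpose [15]. The tubal rank is the largest rank of a Fourier slice, and

$$\langle X,X'\rangle=\frac1{n_3}\sum_k\operatorname{tr}\big(\bar X'^{(k)\mathsf H}\bar X^{(k)}\big).$$

Slice-wise choices are always made conjugate at $k$ and $-k$, so that all tensors are real.

**Definition 2.** *A band is a set $S\subseteq\mathbb Z_{n_3}$ with $S=-S$. The real tubes with Fourier support in $S$ form a subspace $\mathbb T_S$ of dimension $|S|$. The tensor $X^S$ is obtained by projecting every tube of $X$ onto $\mathbb T_S$.*

Bands of every size from $1$ to $n_3$ exist, and $\mathbb T_{S^c}$ is the orthogonal complement of $\mathbb T_S$.

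## 3 Landscape of the Burer–Monteiro loss

We use the two assumptions of [1].

**Assumption 1.** *Every Fourier slice of $X^\star$ has rank $r$, with compact SVD $U_k\Sigma_kV_k^{\mathsf H}$.*

**Assumption 2.** *Every row of every $U_k$ and $V_k$ has squared norm at most $\mu r/n$.*

The parameter $\mu$ in [1, Eq. (10)] is $n_3$ times ours. Let $\sigma_{\min}$ be the least diagonal entry of all the $\Sigma_k$, and let $\kappa\sigma_{\min}$ be the largest. Let $A^\star,B^\star$ have Fourier slices $U_k\Sigma_k^{1/2},V_k\Sigma_k^{1/2}$. Throughout, we assume

$$Q:=2\mu r\kappa n_3\le n^{c},\tag{2}$$

where $c>0$ is a sufficiently small absolute constant. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over all other parameters.

**Definition 3.** *A spurious local minimum is a local minimizer of $\mathcal L$ at which $\mathcal L>0$. A second-order critical point satisfies $\nabla\mathcal L=0$ and $\nabla^2\mathcal L\succeq0$. The loss is benign if $A*B^\top=X^\star$ at every second-order critical point.*

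**Theorem 1** (Landscape threshold). *Let Assumptions 1 and 2 and condition (2) hold.*

*(a) If $2\le m\le n_3+2$, then w.h.p. $\mathcal L$ has a spurious local minimum.*

*(b) Let $m=n_3+3$ and let $Q$ stay bounded. There is $p_0>0$, depending only on the bound, such that for large $n$ the loss is benign with probability at least $p_0$ and has a spurious local minimum with probability at least $p_0$.*

*(c) If $m\ge n_3+4$, then w.h.p. $\mathcal L$ is benign.*

Part (a) follows from a more precise statement.

**Theorem 2** (Minima that erase a band). *In the same setting, fix a nonempty band $S$ with $|S|\in\{m-1,m-2\}$. W.h.p. there are at least $n^{1/3}$ distinct tensors $\hat X$ whose balanced factors are spurious local minima of $\mathcal L$. Each $\hat X$ has $r$ exceptional tubes, and for an absolute constant $C$:*

1. *The exceptional tubes have norms between $\sigma_{\min}$ and $(Q\log n)^C\sigma_{\min}$.*
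2. *On the remaining tubes, $\hat X-(X^\star)^{S^c}$ has Frobenius norm at most $\sigma_{\min}/(Q\log n)$.*
3. *Along any gradient flow started near the factors of $\hat X$, properties 1 and 2 hold for all time.*

The deleted part $(X^\star)^S$ has Frobenius norm at least $\sigma_{\min}/\sqrt{n_3}$, so the error in property 2 is negligible in comparison. Taking $n_3=1$ in Theorem 1 gives a statement about matrices.

**Corollary 1.** *Consider exact weighted rank-$r$ approximation with independent $\chi^2_m$ weights, where $m\ge2$ and $\mu r\kappa$ is bounded. The balanced factorized loss is benign w.h.p. if and only if $m\ge5$.*

*Identifiability and landscape.* When $m\ge n_3$, every tube can be recovered by solving its own linear system. The factorized loss nevertheless has spurious minima w.h.p. for $m=n_3,n_3+1,n_3+2$, provided $m\ge2$. For bounded $Q$, a benign landscape thus requires order $n$ times as many measurements as there are degrees of freedom.

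*Independence of the parameterization.* We construct $\hat X$ as a local minimizer of the data term over all tensors of tubal rank at most $r$. Changing the balancing weight, or optimizing directly over this set, does not remove it.

**Remark 1.** We do not decide whether the loss is benign for $m=1$. Our statements are asymptotic, and we have not optimized $c$ or $C$. We also do not claim that these minima cause the failure from large initialization observed in [1, Fig. 1(b)].

## 4 Theoretical analysis

Write $M=X^\star$ and rescale so that $\sigma_{\min}=n$. Put

$$G_b=Z_b/\sqrt m,\qquad W_b=G_b^\top G_b,\qquad \lambda_b=\lambda_{\min}(W_b),\qquad f(X)=\sum_b\|G_b(X-M)_b\|^2 .$$

Let $\ell=\log^4n$. Let $q=Q\log n$, except in the proof of Theorem 1(b), where $q=Q$. We write $x\lesssim y$ if $x\le q^Cy$ for an absolute constant $C$, and we use $O(\cdot)$ and $\asymp$ in the same sense. Tubes of $M$ and rows of $A^\star,B^\star$ then have norm $\lesssim1$. We always take $n$ large.

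**Origin of the number four.** The following heuristic guides the proof. Take $n_3=r=1$, let $M$ be the all-ones matrix, and let all weights equal $1$ except $W_{11}=w$. Consider the rank-one matrix with corner entry $-t$ whose first row and column are otherwise correct. Its other entries equal $-1/t$, so its loss is about

$$n^2+wt^2+2n^2/t .$$

This is minimized at $t=(n^2/w)^{1/3}$. Now multiply the rest of the first row by $1+x$ and the rest of the first column by $1+y$. This costs about $n(x^2+y^2)$ and multiplies the last term by $(1+x)(1+y)$. The configuration is stable when $t\gg n$, that is, when $w\ll1/n$. For $m\ge n_3$, the least of the $n^2$ numbers $\lambda_b$ is about $n^{-4/(m-n_3+1)}$, which crosses $1/n$ at $m=n_3+3$.

**The benign side.** Define the sampling error

$$\mathcal E(H,H')=\sum_b\langle H_b,(W_b-I)H'_b\rangle,\qquad\mathcal E(H)=\mathcal E(H,H).$$

For a perturbation $\Delta=[\Delta_A;\Delta_B]$ of the true factors, set

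$$T=\Delta_A*B^{\star\top}+A^\star*\Delta_B^\top,\quad N=\Delta_A*\Delta_B^\top,\quad\delta=\|\Delta\|_F,\quad\rho=\Big(\sum_{l=1}^{2n}\|\Delta_{l:}\|_F^4\Big)^{1/2}.\tag{3}$$

**Proposition 1.** *Every second-order critical point satisfies $A^\top*A=B^\top*B$. After both factors are multiplied by a suitable orthogonal tensor, $\Delta=[A-A^\star;B-B^\star]$ satisfies*

$$0.4\,n\delta^2\le\mathcal E(N)-3\,\mathcal E(T+N).\tag{4}$$

**Proposition 2** (Localization). *For every $m\ge1$, w.h.p. the following holds. If a second-order critical point has $X=A*B^\top\ne M$, then some row or column of $X$ has Frobenius norm $\gtrsim n/\ell^2$.*

Stationarity bounds the squared norm of every row and column by $O(n/\min_b\lambda_b)$. Together with Proposition 2, this gives Theorem 1(c). Appendix A contains these proofs and removes the logarithmic loss at the critical value.

**The spurious side.** In Appendix B we choose $r$ tubes whose sensors are nearly singular on $\mathbb T_S$. A Schur complement expresses $X^S$ through the rows and columns containing these tubes. The loss then splits into $r$ functions of the form $wt^2+\text{const}/t$, nonnegative terms, and a small error. This yields a compact set on which the minimum of $f$ is attained in the interior.

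## 5 Conclusion and future work

In tube-wise sensing, a large spatial dimension lets gradient descent from a good start succeed with very few measurements per tube. A benign landscape still requires $n_3+4$ of them when $m\ge2$. Three questions remain: the case $m=1$, the limiting probability at $m=n_3+3$, and the location of the threshold when $n_3$ is comparable to $n$.

# Appendices

Given $I,J\subset[n]$, we call $I^c\times J^c$ the *bulk*, its complement the *cross*, and $I\times J$ the *corner*. The forms $\mathcal E_{\rm bulk}$ and $\mathcal E_{\rm cross}$ are the corresponding partial sums of $\mathcal E$.

## A Proofs for the benign side

The probabilistic estimates are collected in Section A.4. In Sections A.2 and A.3 we work on the event of Lemma 1 for $E_b=W_b-I$.

### A.1 Proof of Proposition 1

Work in one Fourier slice and put $\Upsilon=A^{\mathsf H}A-B^{\mathsf H}B$. Criticality reads $\Xi B+A\Upsilon=0$ and $\Xi^{\mathsf H}A-B\Upsilon=0$, where $\Xi$ is a multiple of the slice of $\nabla f$. Eliminating $A^{\mathsf H}\Xi B$ gives $A^{\mathsf H}A\Upsilon+\Upsilon B^{\mathsf H}B=0$. Multiplying by $\Upsilon$ and taking the trace gives $A\Upsilon=B\Upsilon=0$. Hence $\Upsilon^2=0$, and so $\Upsilon=0$.

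The balancing penalty is therefore at its global minimum. The point remains second-order critical if we replace $\mathcal L/m$ by

$$\mathcal L'=f(A*B^\top)+\tfrac14\|A^\top*A-B^\top*B\|_F^2.$$

Let $F=[A;B]$ and $F^\star=[A^\star;B^\star]$. By polar decomposition, we may rotate $F$ so that $F^{\star\mathsf H}F\succeq0$ in every slice. Put $H_1=F*F^\top-F^\star*F^{\star\top}$ and $H_2=\Delta*\Delta^\top$. Since $F^\star$ is balanced, expanding the squares gives

$$\mathcal L'=\tfrac14\|H_1\|_F^2+\mathcal E(A*B^\top-M)+\tfrac12\|A^{\star\top}*A-B^{\star\top}*B\|_F^2 .\tag{5}$$

Following [5], we evaluate (5) along $F+s\Delta$ and take the coefficient of $s^2$ minus twice the coefficient of $s$. This number is nonnegative at a second-order critical point.

Along this line, $H_1$ becomes $H_1+s(H_1+H_2)+s^2H_2$. Any quadratic form $\omega(H_1)$ therefore contributes $\omega(H_2)-3\omega(H_1)$. The first two terms of (5) are such forms. The last term is multiplied by $(1+s)^2$, so its contribution is nonpositive. Thus

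$$\tfrac14\big(3\|H_1\|_F^2-\|H_2\|_F^2\big)\le\mathcal E(N)-3\mathcal E(T+N).$$

In one slice, put $\Gamma_\star=F^{\star\mathsf H}F^\star$, $\Theta=F^{\star\mathsf H}\Delta$ and $\Gamma=\Delta^{\mathsf H}\Delta$. Then $\Gamma_\star\succeq2nI$, $\Theta$ is Hermitian, and $\Gamma_\star+\Theta\succeq0$. Consequently

$$\begin{aligned}3\|H_1\|_F^2-\|H_2\|_F^2&=\operatorname{tr}\big(6\Gamma_\star\Gamma+6\Theta^2+12\Theta\Gamma+2\Gamma^2\big)\\&=2\|\sqrt3\,\Theta+\Gamma\|_F^2+(12-4\sqrt3)\operatorname{tr}\big((\Gamma_\star+\Theta)\Gamma\big)+(4\sqrt3-6)\operatorname{tr}(\Gamma_\star\Gamma)\\&\ge1.6\,n\operatorname{tr}\Gamma .\end{aligned}$$

Averaging over slices proves (4). $\square$

### A.2 Proof of Proposition 2 and Theorem 1(c)

Suppose that $X\ne M$, so that $\delta>0$. By (4) and Lemma 2, $n\lesssim\ell(\sqrt n+\sqrt{n\rho}+\rho)$. Therefore

$$\delta^2\ge\rho\gtrsim n/\ell^2.\tag{6}$$

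In each slice, balance gives $(AA^{\mathsf H})^2=XX^{\mathsf H}$. Let $\Pi$ be the orthogonal projector onto the range of $A$. Then

$$\|A_{i:}\|^2=(AA^{\mathsf H}\Pi)_{ii}\le\|X_{i:}\|\,\|\Pi_{:i}\|,\qquad\sum_i\|\Pi_{:i}\|^2\le r.$$

Returning to tensors, we obtain, for every $I'\subseteq[n]$,

$$\sum_{i\in I'}\|(\Delta_A)_{i:}\|_F^4\lesssim n+\max_{i\in I'}\|X_{i:}\|_F^2 .\tag{7}$$

The same holds for $\Delta_B$ and the columns of $X$. Now (6) and (7) prove Proposition 2.

The penalty has zero gradient, so $f$ is stationary under scaling row $i$ of $A$. This means $\sum_j\langle G_{ij}(X-M)_{ij},G_{ij}X_{ij}\rangle=0$. Pythagoras' theorem and (11) give

$$\sum_j\|G_{ij}X_{ij}\|^2+\sum_j\|G_{ij}(X-M)_{ij}\|^2=\sum_j\|G_{ij}M_{ij}\|^2\lesssim n,\tag{8}$$

and likewise for columns.

If $m\ge n_3+4$, Lemma 3 gives $\mathbb P(\min_b\lambda_b\le n^{-0.9})\lesssim n^{2-9/4}$. Outside this event, (8) bounds every row and column of $X$ by $O(n^{0.95})$. Proposition 2 then forces $X=M$. $\square$

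### A.3 Proof of the benign half of Theorem 1(b)

Here $\lesssim$ hides only constants, and Lemma 3 gives $\mathbb P(\lambda_b\le x)\lesssim x^2$. For any constant $K_0$, independence shows that the event $\{\min_b\lambda_b\ge K_0/n\}$ has probability bounded below.

Call $b$ *soft* if $\lambda_b\le n^{-0.99}$. By Markov's inequality, w.h.p. there are at most $n^{0.03}$ soft tubes. Also, w.h.p. every other tube in the row or column of a soft tube has $\lambda_b\ge n^{-0.6}$, since the expected number of violating pairs is $O(n^{3-1.98-1.2})$. We work on the intersection of these three events.

Let $I,J$ be the rows and columns of the soft tubes. Suppose that a second-order critical point has $D:=X-M=T+N\neq0$. Then (6) holds. We bound the right side of (4) separately on the bulk and on the cross.

*Bulk.* By (7) and (8), the quantity $\rho$ computed outside $I$ and $J$ is $O(n^{0.995})$. By Lemma 2, the bulk contributes $o(n\delta^2)$.

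*Cross.* Since $N=D-T$, the contribution is

$$\mathcal E_{\rm cross}(T)-2\mathcal E_{\rm cross}(D,T)-2\mathcal E_{\rm cross}(D).$$

The first term equals $\mathcal E(T)-\mathcal E_{\rm bulk}(T)$, which is $o(n\delta^2)$ by Lemma 2.

On the cross, write $D=D'+D''$, where $D'$ is the part on the soft tubes. By (8),

$$\sum_{\rm cross}\|G_bD_b\|^2\lesssim n^{1.03},\qquad\|D''\|_F^2\lesssim n^{1.63},\qquad\max_b\|D'_b\|\lesssim n/\sqrt{K_0}.$$

The slices of the corner $D_{IJ}$ have rank at most $2r$, so their Frobenius and operator norms are comparable. Moreover, $D'$ has at most one nonzero tube in each row and column. Hence

$$\|D'\|_F\le\|D_{IJ}\|_F\lesssim\max_b\|D'_b\|+\|D''\|_F\lesssim n/\sqrt{K_0}.$$

We also have $\|T\|_F\lesssim\sqrt n\,\delta$ and $\|T_{IJ}\|_F\lesssim n^{0.02}\delta$. With (6), this gives a second bound, $\|D'\|_F\le\|N\|_F+\|T_{IJ}\|_F\lesssim\delta^2$. Cauchy–Schwarz and (6) now yield

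$$\begin{aligned}|\mathcal E_{\rm cross}(D,T)|&\lesssim(\ell n^{0.52}+\|D''\|_F)\|T\|_F+\|D'\|_F\|T_{IJ}\|_F\lesssim n^{1.32}\delta=o(n\delta^2),\\-\mathcal E_{\rm cross}(D)&\le\|D'\|_F^2+\|D''\|_F^2\lesssim n\delta^2/\sqrt{K_0}+o(n\delta^2).\end{aligned}$$

For a large constant $K_0$, these estimates contradict (4). $\square$

### A.4 Technical lemmas

In the first two lemmas, $E_b$ are independent centered symmetric $n_3\times n_3$ matrices. Their entries have sub-exponential norm bounded by an absolute constant, and $\mathcal E(H,H')=\sum_b\langle H_b,E_bH'_b\rangle$. The choice $E_b=W_b-I$ qualifies for every $m$.

**Lemma 1.** *W.h.p., $\max_b\|E_b\|\lesssim\ell$, and the following holds for all $P,P',R,R'\in\mathbb R^{n\times r\times n_3}$. Put $x_i=\|P_{i:}\|_F\|P'_{i:}\|_F$, $y_j=\|R_{j:}\|_F\|R'_{j:}\|_F$ and $\varepsilon=|\mathcal E(P*R^\top,P'*R'^\top)|$. Then*

$$\varepsilon\lesssim\ell\big(\|x\|_1\|y\|_2+\|x\|_2\|y\|_1\big),\tag{9}$$

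$$\varepsilon\lesssim\ell\sqrt n\,\|x\|_2\|y\|_2,\tag{10}$$

$$\varepsilon\lesssim\ell\sqrt n\,\|x\|_1\ \text{ if }R=R'=B^\star,\qquad\varepsilon\lesssim\ell\sqrt n\,\|y\|_1\ \text{ if }P=P'=A^\star.\tag{11}$$

*For all $I,J$ of size at most $\sqrt n$, the same bounds hold for $\mathcal E_{\rm bulk}$, with $x$ and $y$ restricted to $I^c$ and $J^c$.*

*Proof.* Each coordinate of $(P*R^\top)_{ij}$ is a sum of $rn_3$ products of an entry of $P_{i:}$ and an entry of $R_{j:}$. The form is thus a sum of $O(1)$ terms $\tilde x^\top E\tilde y$. Here $|\tilde x_i|\le x_i$, $|\tilde y_j|\le y_j$, and the $n\times n$ matrix $E$ collects one fixed entry of all the $E_b$.

Truncate the entries of $E$ at $C\log n$. For large $C$, this changes no entry except with probability $n^{-10}$, and it shifts the means by at most $n^{-10}$. Apply Hoeffding's inequality on $1/4$-nets of the unit spheres of an $a\times a'$ submatrix. A union bound over the at most $(9n)^{a+a'}$ choices shows that every such submatrix has norm at most $C'\log^{3/2}n\,\sqrt{a+a'}$, except with probability $n^{-10}$.

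Sort the coordinates of $\tilde x$ by decreasing modulus and split them into blocks of sizes $1,2,4,\dots$. A block $\tilde x'$ of size $a$ satisfies $\sqrt a\,\|\tilde x'\|_2\le\|x\|_1$. Do the same for $\tilde y$. Summing the submatrix bound over pairs of blocks proves (9), which implies (10).

If $R=R'=B^\star$, then $\tilde y$ ranges over $O(1)$ deterministic vectors with $\|\tilde y\|_\infty\lesssim1$. Bernstein's inequality gives $\|E\tilde y\|_\infty\lesssim\sqrt n\log n$. This and the symmetric argument prove (11).

For the bulk versions of (9) and (10), set the omitted rows of the factors to zero. For (11), the at most $\sqrt n$ omitted columns or rows change each inner sum by $O(\ell\sqrt n)$. $\square$

**Lemma 2.** *On this event, for every $\Delta$ and with the notation (3),*

$$|\mathcal E(T)|\lesssim\ell\sqrt n\,\delta^2,\qquad|\mathcal E(T,N)|\lesssim\ell\sqrt{n\rho}\,\delta^2,\qquad|\mathcal E(N)|\lesssim\ell\rho\,\delta^2 .$$

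*The same holds for $\mathcal E_{\rm bulk}$, with $\rho$ computed from the rows of $\Delta_A$ outside $I$ and the rows of $\Delta_B$ outside $J$.*

*Proof.* For $\mathcal E(T)$, use (11) on the two square terms and (10) on the mixed term. For $\mathcal E(T,N)$, (10) gives the bound $\ell\sqrt n\,\rho\delta$, and $\rho\le\delta^2$. For $\mathcal E(N)$, use (9). $\square$

**Lemma 3.** *Let $G$ be an $m\times s$ matrix with independent $\mathcal N(0,1/m)$ entries, and let $\nu=m-s+1\ge1$. Then $\mathbb P(\sigma_s(G)\le x)\le s(2sx)^\nu$.*

*Proof.* We have $\|G^+\|_F^2=\sum_ld_l^{-2}$, where $d_l$ is the distance from column $l$ to the span of the others, and $md_l^2\sim\chi_\nu^2$. If $\sigma_s(G)\le x$, then some $md_l^2$ is at most $msx^2\le\nu s^2x^2$. Apply the Chernoff bound $\mathbb P(\chi^2_\nu\le\nu y)\le(\mathrm ey)^{\nu/2}$. $\square$

## B Proofs for the spurious minima

We prove Theorem 2 and the remaining half of Theorem 1(b) together. For the latter, take $S=\mathbb Z_{n_3}$. Put $s=|S|$ and $\nu=m-s+1$. Thus $\nu\in\{2,3\}$ in Theorem 2, and $\nu=4$ in Theorem 1(b). Let

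$$K=q^{C_1},\qquad\eta=(nK^3)^{-1/2}.$$

The exponents hidden in $\lesssim$ below do not depend on $C_1$. We first take $C_1$ large, and then take $c$ in (2) so small that $K\le n^{1/100}$.

Let $G_b^S$ be the restriction of $G_b$ to $\mathbb T_S$. In an orthonormal basis it is a Gaussian $m\times s$ matrix, and it is almost surely injective. Let $\Pi_b$ project onto the orthogonal complement of its range, and put $\tilde W_b=G_b^\top\Pi_bG_b$. Then $0\preceq\tilde W_b\preceq W_b$, and $\mathbb E\tilde W_b$ equals $\frac{m-s}{m}I$ on $\mathbb T_{S^c}$. The deterministic argument in Sections B.2–B.4 uses the events of Lemma 1 for both $W_b-I$ and $\tilde W_b-\mathbb E\tilde W_b$.

### B.1 Selecting the exceptional tubes

Let $\Psi=(M*M^\top*M)^S/n^2$. Its tubes have norm $\lesssim1$, and $\|\Psi\|_F^2\ge n^2/n_3$. The deterministic set

$$\mathcal G=\{b:\|\Psi_b\|^2\ge1/(2n_3)\}$$

therefore has $\gtrsim n^2$ elements.

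For $b\in\mathcal G$, let $\sigma_b$ be the least singular value of $G_b^S$, with unit right singular vector $e_b\in\mathbb T_S$. Define the real number

$$\gamma_b=-\frac2{n_3}\sum_{k\in S}\frac{\bar\Psi_b^{(k)}}{\bar e_b^{(k)}},$$

and choose the sign of $e_b$ so that $\gamma_b\ge0$. Call $b$ *weak* if

$$Q^{-C_0}\eta\le\sigma_b\le\eta\qquad\text{and}\qquad\sigma_{s-1}(G_b^S),\ \ \min_{k\in S}|\bar e_b^{(k)}|,\ \ \gamma_b\ \ge Q^{-C_0}.\tag{12}$$

The condition on $\sigma_{s-1}$ is omitted when $s=1$. By Lemma 4 below, for a suitable absolute $C_0$, each $b\in\mathcal G$ is weak with probability $\gtrsim\eta^\nu$. By Lemma 3, this probability is at most $1/2$.

If $\nu\le3$, divide $\mathcal G$ into $\lceil2n^{1/3}\rceil$ nearly equal pieces. If $\nu=4$, use a single piece. Scan each piece in a fixed order, accepting weak tubes and stopping after $r$ acceptances. Skip any tube that shares a row or column with a tube already accepted in that piece.

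At most $2rn$ tubes are skipped, which is less than half of a piece. A scan therefore succeeds with probability at least $\mathbb P(\beta\ge r)$, for a binomial variable $\beta$.

- If $\nu\le3$, then $\mathbb E\beta\gtrsim n^{5/3}\eta^3\ge n^{0.12}$, so the scan succeeds w.h.p.
- If $\nu=4$, then $\mathbb E\beta\gtrsim K^{-6}$, a positive constant. The scan succeeds with probability bounded below.

Condition on the accepted tubes $b_a=(i_a,j_a)$, $a\in[r]$, of one scan. These are the exceptional tubes. Put $I=\{i_a\}$ and $J=\{j_a\}$. The conditioning event is a product event, so the other sensors remain independent. Each has density at most twice its original density. Set

$$\pi_b=1+\|(G_b^S)^+\|,\qquad p_i=\sum_{j\in J}\pi_{ij}\ \ (i\notin I),\qquad p'_j=\sum_{i\in I}\pi_{ij}\ \ (j\notin J).$$

With conditional probability at least $1-1/q$,

$$\pi_b\lesssim1\text{ at non-exceptional corner tubes},\qquad\sum_{\rm bulk}p_i^2\,p_j'^2\,(1+\|W_{ij}\|)^2\lesssim n^2 .\tag{13}$$

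To see this, note that Lemma 3 gives $\mathbb E\pi_b^2\lesssim1$ when $\nu\ge3$. When $\nu=2$, it gives $\mathbb E\min(\pi_b,n)^2\lesssim\log n\le q$, and with probability $1-O(1/n)$ no non-exceptional cross tube has $\pi_b>n$. The three factors in each summand of (13) are independent, so Markov's inequality applies.

If $\nu\le3$, one more use of Markov's inequality shows that w.h.p. at least half of the scans succeed and satisfy (13). If $\nu=4$, the single scan does so with probability bounded below. It remains to construct a local minimum from one such scan.

### B.2 Coordinates and the trapping region

Let $\mathcal V$ be the set of tensors of tubal rank at most $r$. Consider its relatively open subset on which the corner $\Lambda=X^S_{IJ}$ has invertible Fourier slices for all $k\in S$. Inverses below are taken on these slices. On the bulk, the rank constraint forces $X^S$ to equal

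$$P:=X^S_{I^cJ}*\Lambda^{-1}*X^S_{IJ^c}.$$

The values of $X^S$ on the cross are otherwise free. We can therefore use the coordinates

$$Y=(X-M)^{S^c},\qquad\xi_b=(X-M)_b^S+(G_b^S)^+G_bY_b\quad(b\text{ in the cross}).$$

This change of coordinates is a homeomorphism onto the set of pairs $(Y,\xi)$ for which $M^{S^c}+Y\in\mathcal V$ and the resulting corner is invertible.

On the cross, $G_b(X-M)_b=G_b\xi_b+\Pi_bG_bY_b$ is an orthogonal sum. Hence

$$f(X)=g(Y)+\sum_{\rm cross}\|G_b\xi_b\|^2+2\sum_{\rm bulk}\langle P_b,W_b(Y_b-M_b^S)\rangle+\sum_{\rm bulk}\|G_bP_b\|^2,\tag{14}$$

where

$$g(Y)=\sum_{\rm cross}\|\Pi_bG_bY_b\|^2+\sum_{\rm bulk}\|G_b(Y_b-M^S_b)\|^2 .$$

Let $\mathcal Y$ be the compact set of $Y=Y^{S^c}$ with $M^{S^c}+Y\in\mathcal V$ and $\|Y\|_F\le n^{0.55}$. Put $g_0=\min_{\mathcal Y}g$.

Abbreviate the subscript $b_a$ to $a$, and define

$$t_a=(n^2\gamma_a/\sigma_a^2)^{1/3},\qquad h_a=\sigma_a^2t_a^2=n^2\gamma_a/t_a,\qquad h=\min_ah_a .$$

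By (12), $t_a\asymp nK$ and $h_a\asymp n/K$. Write $\xi_a=u_at_ae_a+\zeta_a$ with $\zeta_a\perp e_a$. Then $\|G_a\xi_a\|^2=h_au_a^2+\|G_a\zeta_a\|^2$.

For $u>0$, let $\psi(u)=u^2+1/u$. Its minimum is $\psi_0=3\cdot2^{-2/3}<2$. With $\sum'$ denoting a sum over non-exceptional cross tubes, set

$$\Phi=\big(g(Y)-g_0\big)+{\sum_b}'\|G_b\xi_b\|^2+\sum_a\Big(\|G_a\zeta_a\|^2+h_a\big(\psi(u_a)-\psi_0\big)\Big),$$

$$\Omega=\{(Y,\xi):\ Y\in\mathcal Y,\ \text{all }u_a>0,\ \Phi\le h\}.$$

All terms of $\Phi$ are nonnegative on $\Omega$. It follows that $1/3<u_a<2$ there, and that $\Omega$ is compact. It contains a point with $\Phi=0$, which we call the center.

### B.3 The loss on the trapping region

Fix a point of $\Omega$. Lemma 5 below, with $\tau=h/n$, gives

$$\|Y\|_F\lesssim\sqrt n,\qquad\max_b\big(\|Y_b\|+\|G_bY_b\|\big)\lesssim K^{-1/2}.\tag{15}$$

When $S^c$ is empty, and in particular when $\nu=4$, we have $Y=0$ and (15) is trivial.

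For a non-exceptional cross tube, put $d_b=\|G_b\xi_b\|+\|G_bY_b\|$. Then

$$\|(X-M)^S_b\|\le\pi_bd_b,\qquad{\sum_b}'d_b^2\lesssim n/K.\tag{16}$$

At an exceptional tube, (12) and (15) give

$$\|X_a^S-u_at_ae_a\|\le\|\zeta_a\|+\|M_a^S\|+\|G_aY_a\|/\sigma_a\lesssim K\sqrt n .\tag{17}$$

Let $\Lambda_0$ be the diagonal corner with tubes $u_at_ae_a$. By (13), (16) and (17), $\|\Lambda-\Lambda_0\|_F\lesssim K\sqrt n$. By (12), $\|\Lambda_0^{-1}\|_F\lesssim1/(nK)$. Thus $\Lambda$ is invertible, and

$$\|\Lambda^{-1}-\Lambda_0^{-1}\|_F\lesssim n^{-1/2}/(nK).$$

In particular, we may regard $\Omega$ as a compact subset of $\mathcal V$.

Put $P^0=M^S_{:J}*\Lambda_0^{-1}*M^S_{I:}$, $d_i=\max_{j\in J}d_{ij}$ and $d'_j=\max_{i\in I}d_{ij}$. On the bulk,

$$\|P^0_{ij}\|\lesssim\frac1{nK},\qquad\|P_{ij}-P^0_{ij}\|\lesssim\frac{p_ip_j'}{nK}\big(d_i+d_j'+d_id_j'+n^{-1/2}\big).\tag{18}$$

By (16), the squares of the last bracket sum to $O(n^2/K)$ over the bulk. Cauchy–Schwarz and (13) therefore give

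$$\sum_{\rm bulk}(1+\|W_b\|)\|P_b-P_b^0\|\lesssim nK^{-3/2},\qquad\sum_{\rm bulk}(1+\|W_b\|)\|P_b\|\lesssim n/K.\tag{19}$$

By (15) and (19), the third term of (14) equals

$$-2\sum_{\rm bulk}\langle P^0_b,W_bM_b^S\rangle+O(nK^{-3/2}).$$

By (10), replacing $W_b$ with the identity costs $O(\ell\sqrt n/K)$. Extending the resulting sum to the cross costs $O(1/K)$. Both errors are $O(nK^{-3/2})$.

In each Fourier slice, $\operatorname{tr}(M^{\mathsf H}M_{:j}M_{i:})=(MM^{\mathsf H}M)_{ij}$. The definition of $\gamma_a$ then gives

$$-2\langle P^0,M^S\rangle=\sum_a\frac{n^2\gamma_a}{u_at_a}=\sum_a\frac{h_a}{u_a}.$$

Put $f_0=g_0+\psi_0\sum_ah_a$. We have shown that, on $\Omega$,

$$f=f_0+\Phi+\sum_{\rm bulk}\|G_bP_b\|^2+O(nK^{-3/2}).$$

Since $h\gtrsim n/K$, the error is at most $h/10$ when $C_1$ is large. At the center we have $d_b\lesssim1$, so (13) and (18) bound the remaining sum by $O(K^{-2})$. Consequently

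$$f\ge f_0+\Phi-h/10\ \text{ on }\Omega,\qquad f(\text{center})\le f_0+h/5.\tag{20}$$

### B.4 Completion of the proofs

By (20), every point of $\Omega$ with $f\le f_0+h/2$ has $\Phi<h$. By (15), it also has $\|Y\|_F<n^{0.55}$. It is therefore an interior point of $\Omega$ relative to $\mathcal V$.

A minimizer $\hat X$ of $f$ on $\Omega$ is such a point, so it is a local minimizer of $f$ on $\mathcal V$. The exceptional tubes alone contribute at least $\sum_ah_au_a^2>0$ to $f(\hat X)$. Let $(\hat A,\hat B)$ be balanced factors of $\hat X$. For all nearby factors,

$$\mathcal L(A,B)\ge mf(A*B^\top)\ge mf(\hat X)=\mathcal L(\hat A,\hat B)>0 .$$

Thus $(\hat A,\hat B)$ is a spurious local minimum. This completes Theorem 1(b).

We now check properties 1 and 2 of Theorem 2 at every point of $\Omega$. Property 1 follows from (15), (17) and $t_a\asymp nK$. For property 2, write $X-M^{S^c}=Y+X^S$ and use three bounds:

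- By (15), $\|Y\|_F\lesssim\sqrt n$.
- By (19), the bulk part of $X^S$ has norm at most $\sum_{\rm bulk}\|P_b\|\lesssim n/K$.
- By (13), non-exceptional cross tubes have $\pi_b\lesssim\sqrt n$. By (16), this part of $X^S$ has norm $\lesssim n/\sqrt K$.

For large $C_1$ the total is at most $n/q$, as required. In particular, the exceptional tubes are exactly those of norm at least $n$. Different scans therefore give different tensors.

Finally, start gradient flow so near $(\hat A,\hat B)$ that $A*B^\top\in\Omega$ and $\mathcal L/m<f_0+h/2$. Along the flow, $f\le\mathcal L/m<f_0+h/2$. The product can never reach a boundary point of $\Omega$, so it stays in $\Omega$. This proves property 3, and with it Theorem 2 and Theorem 1(a). $\square$

### B.5 Technical lemmas

**Lemma 4.** *For a sufficiently large absolute constant $C_0$, every $b\in\mathcal G$ is weak with probability $\gtrsim\eta^\nu$.*

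*Proof.* Write $G_b^S=[G',z]$. With probability at least $1/2$, we have $\sigma_{s-1}(G')\ge Q^{-C}$ and the projection of $z$ onto the range of $G'$ has norm at most $Q^C$.

The distance $d$ from $z$ to this range is independent of that event, and $\sqrt m\,d\sim\chi_\nu$. Hence $\sqrt m\,d\in[\eta/2,\eta]$ with probability at least a constant times $\eta^\nu$. On both events, interlacing gives $\sigma_{s-1}(G_b^S)\ge Q^{-C}$. Inverting the triangular QR factor of $G^S_b$ gives $Q^{-C'}d\le\sigma_b\le d$. Since $m\le n_3+3$, the singular value conditions in (12) hold.

By rotation invariance, $e_b$ with a random sign is a uniform unit vector $e\in\mathbb T_S$, independent of the singular values. Let $\gamma(e)$ be the expression defining $\gamma_b$, evaluated at $e$. Choose $k\in S$ with $|\bar\Psi_b^{(k)}|^2\ge1/(2n_3)$, and note that $|\bar e^{(k)}|\le\sqrt{n_3}$.

The frequencies $\pm k$ contribute at least $n_3^{-2}$ in modulus to $\gamma(e)$ with probability at least $1/2$. Indeed, this is certain if $k=-k$, and otherwise $\bar e^{(k)}$ has uniform phase. Reversing the sign of this component of $e$ preserves the law of $e$ and all other contributions. Hence $|\gamma(e)|\ge n_3^{-2}$ with probability at least $1/4$. Finally, $\min_{k\in S}|\bar e^{(k)}|<Q^{-C_0}$ has probability at most $1/8$ for large $C_0$. $\square$

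**Lemma 5.** *Suppose $S^c\neq\emptyset$ and $n^{-1/2}\le\tau\le1$. If $Y\in\mathcal Y$ and $g(Y)\le g_0+\tau n$, then $\|Y\|_F^2\lesssim n$ and $\max_b\|Y_b\|\lesssim\sqrt\tau$.*

*Proof.* Here $q=Q\log n$, so $\ell\lesssim1$ and $\|W_b\|\lesssim1$. Also $m\lesssim1$.

Fix a slice $k\in S^c$, and write $M=U\Sigma V^{\mathsf H}$ and $\Sigma'=\Sigma+U^{\mathsf H}YV$ there. Then $\|\Sigma'^{-1}\|\le2/n$, and the rank constraint gives $M+Y=(M+Y)V\Sigma'^{-1}U^{\mathsf H}(M+Y)$. Define

$$\Delta_A=YV\Sigma^{-1/2},\qquad\Delta_B^{\mathsf H}=\Sigma^{1/2}\Sigma'^{-1}U^{\mathsf H}(Y-YVV^{\mathsf H}),$$

and set the slices of $\Delta$ in $S$ to zero. In the notation (3), this gives $Y=T+N$ with $\delta\lesssim\|Y\|_F/\sqrt n\le n^{0.05}$.

Let $W'_b$ equal $\tilde W_b$ on the cross and $W_b$ on the bulk. Since $Y_b\perp M^S_b$,

$$g(Y)-g(0)=\sum_b\langle Y_b,W'_bY_b\rangle-2\mathcal E_{\rm bulk}(Y,M^S).\tag{21}$$

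We have $W'_b\succeq\tilde W_b$ and $m-s\ge1$. By Lemma 2 for $\tilde W_b-\mathbb E\tilde W_b$, the first sum is at least $\|Y\|_F^2/m-n$. Next,

$$M^S=(A^\star)^S*B^{\star\top}=A^\star*\big((B^\star)^S\big)^\top,$$

so (10) bounds the second term of (21) by $O(n\delta+\sqrt n\,\delta^2)=O(\sqrt n\,\|Y\|_F)$. Since $g(Y)\le g(0)+n$, we conclude that $\|Y\|_F^2\lesssim n$ and $\delta\lesssim1$.

Now fix $i$, let $v=(\Delta_A)_{i:}$, and obtain $Y'$ by setting this row of $\Delta_A$ to zero. Then $Y'$ differs from $Y$ only in row $i$, and

$$\|Y'_{i:}\|_F\lesssim1,\qquad\|Y_{i:}-v*B^{\star\top}\|_F\lesssim1.$$

In particular, $Y'\in\mathcal Y$.

Let $g_i$ be the contribution of row $i$ to (21). It vanishes at zero and is $O(\sqrt n)$-Lipschitz on rows of norm $O(\sqrt n)$. Using $W'_b\succeq\tilde W_b$ and applying (11) to both of its terms, we get

$$g_i(v*B^{\star\top})\ge\frac1m\|v*B^{\star\top}\|_F^2-O(\sqrt n)\ge\frac nm\|v\|_F^2-O(\sqrt n).$$

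Therefore

$$\tau n\ge g(Y)-g(Y')\ge\frac nm\|v\|_F^2-O(\sqrt n),$$

so $\|v\|_F^2\lesssim\tau$. The same argument applies to the rows of $\Delta_B$. Hence every tube of $Y=T+N$ has norm $\lesssim\sqrt\tau$. $\square$
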